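# Learning Languages in the Limit with a Fixed Number of Memory States: The Complete Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners that identify languages from texts while seeing only the current datum and one of $c$ memory states. Kötzing and Seidel mapped the relations between nine standard learning restrictions when finitely many states may be used on each text. They asked for the maps under a fixed bound $c$, and for trade-offs between states and restrictions.

We give the complete map for every $c$. It has one level of learning power for $c=1$, seven for $c=2$ and nine for every $c\ge3$. For every $c$ and every pair of restrictions, we also decide whether additional states allow the first to be exchanged for the second. From three states on, they help only in making non-U-shaped or decisive learners weakly monotonic. There, $c\,3^c$ states suffice and $c$ states do not.

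## 1. Introduction

In inductive inference a learner reads the elements of an unknown computably enumerable set, in arbitrary order and with repetitions, and proposes programs for this set. Following Gold [Gol67], it succeeds if its proposals stabilize on a correct program. For example, all finite sets are learned by always proposing the set of data read so far. This strategy needs unbounded memory.

A *bounded memory states* learner, introduced by Carlucci, Case, Jain and Stephan [CCJS07], computes its output and next state from its current state and the current datum. It may stay silent and thereby keep its hypothesis, but it cannot read that hypothesis. Other memory limitations are studied in [KS95] and, for language generation, in [KMSV26].

Kötzing and Seidel [KS20] consider learners that visit finitely many states on each text for a language to be learned. They show that unrestricted learning, $\mathbf T$, and the nine restrictions recalled in Section 2 fall into four levels:
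$$\{\mathbf{T},\mathbf{NU},\mathbf{WMon},\mathbf{Dec},\mathbf{Caut}\},\quad\{\mathbf{Conv},\mathbf{SNU},\mathbf{SDec}\},\quad\{\mathbf{Mon}\},\quad\{\mathbf{SMon}\}.$$
They leave open the maps for a number of states fixed in advance, and they expect that further states can pay for some restrictions.

A few entries of these maps were known. Two-state learners can be made non-U-shaped [CCJS07]. Case and Kötzing [CK13] found a class learnable with three states that needs U-shapes under every finite bound. They also showed that strong non-U-shapedness and decisiveness restrict two-state learners.

We determine all entries. Let $[\delta]_c$ be the collection of classes learnable with $c$ states under restriction $\delta$, and let $[\delta]_{\rm fin}=\bigcup_d[\delta]_d$. The *backbone* consists of the implications that follow from the definitions:
$$\mathbf{SMon}\to\mathbf{Dec},\mathbf{WMon},\mathbf{Caut},\mathbf{Mon};\qquad \mathbf{SDec}\to\mathbf{Dec},\mathbf{SNU};$$
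$$\mathbf{Conv}\to\mathbf{SNU},\mathbf{WMon};\qquad \mathbf{Dec},\mathbf{WMon},\mathbf{SNU}\to\mathbf{NU};\qquad \delta\to\mathbf T.$$

**Theorem 1.1.** *Let $\delta,\delta'$ be among these ten criteria. For $c=1$ all ten have the same learning power. For $c\ge2$ the following hold.*

1. *$[\delta]_c\subseteq[\delta']_c$ if and only if $\delta'$ is reachable from $\delta$ by backbone arrows and free arrows.*
2. *$[\delta]_c\subseteq[\delta']_{\rm fin}$ if and only if $\delta'$ is reachable from $\delta$ by backbone, free and paid arrows.*

| States | Free arrows | Paid arrows |
|---|---|---|
| $c=2$ | $\mathbf{SNU}\to\mathbf{Conv}$, $\ \mathbf T\to\mathbf{WMon}$, $\ \mathbf{Dec}\to\mathbf{Caut}$ | $\mathbf T\to\mathbf{Dec}$, $\ \mathbf{SNU}\to\mathbf{SDec}$ |
| $c\ge3$ | $\mathbf{SNU}\to\mathbf{Conv}$ | $\mathbf{NU}\to\mathbf{WMon}$ |

The map of [KS20] reappears as part (2) for $c=2$. For a fixed $c\ge3$, the only one of its equalities that survives is $\mathbf{SNU}=\mathbf{Conv}$.

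Section 3 gives the simulations that work for every $c$, and Section 4 those special to two states. Sections 5 and 6 show that there are no others. In particular, Theorem 6.2 obtains four separations from one three-state construction, and Theorem 6.3 shows that weak monotonicity costs states for every $c\ge3$. The proofs do not depend on the previously known entries.

## 2. Learners, Restrictions and Notation

Let $W_e$ be the $e$-th computably enumerable (c.e.) set and $W_e^t$ its finite approximation after $t$ steps. We write $X^\#=X\cup\{\#\}$, where $\#$ is the pause symbol. A sequence is *over* $X$ if its entries lie in $X^\#$. Its *content* is the set of numbers in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[t]$ is its initial segment of length $t$.

**Definition 2.1.** A *$c$-state learner* $M$ is a partial computable map
$$(s,h):\{0,\dots,c-1\}\times\mathbb N^\#\to\{0,\dots,c-1\}\times(\mathbb N\cup\{?\}).$$
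It starts in state $0$. A datum $a$ is *silent* in state $q$ if $h(q,a)={?}$. It is *loud* in $q$, with *output* $h(q,a)$, if this value is a number. It is a *loop* in $q$ if $s(q,a)=q$. The *hypothesis* $M(\sigma)$ is the last output on $\sigma$, or $?$ if there is none.

**Definition 2.2.** $M$ *learns* $L$ if, on every text $T$ for $L$, it is always defined and $h_t=M(T[t])$ converges to an index for $L$. It *$\delta$-learns* $L$ if, in addition, the respective condition below holds for all $r\le s\le t$. Times before the first output are disregarded.

- $\mathbf{Conv}$ (conservative): $\mathrm{content}(T[t])\subseteq W_{h_s}\Rightarrow h_s=h_t$.
- $\mathbf{WMon}$ (weakly monotonic): $\mathrm{content}(T[t])\subseteq W_{h_s}\Rightarrow W_{h_s}\subseteq W_{h_t}$.
- $\mathbf{Mon}$ (monotonic): $W_{h_s}\cap L\subseteq W_{h_t}$.
- $\mathbf{SMon}$ (strongly monotonic): $W_{h_s}\subseteq W_{h_t}$.
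- $\mathbf{Caut}$ (cautious): not $W_{h_t}\subsetneq W_{h_s}$.
- $\mathbf{Dec}$ (decisive): $W_{h_r}=W_{h_t}\Rightarrow W_{h_r}=W_{h_s}$.
- $\mathbf{SDec}$ (strongly decisive): $W_{h_r}=W_{h_t}\Rightarrow h_r=h_s$.
- $\mathbf{NU}$ (non-U-shaped): $W_{h_r}=W_{h_t}=L\Rightarrow W_{h_s}=L$.
- $\mathbf{SNU}$ (strongly non-U-shaped): $W_{h_r}=W_{h_t}=L\Rightarrow h_r=h_s$.

Thus $[\delta]_c$ abbreviates $[\mathbf{BMS}_c\mathbf{Txt}\,\delta\,\mathbf{Ex}]$. Juxtaposition of restrictions denotes their conjunction. We call the languages to be learned *targets*, and an index for the current target *correct*.

We use two elementary observations. First, suppose the hypotheses of $N$ on $T$ are those of $M$ on strictly increasing initial segments of another text, with equal contents at corresponding times. Then $N$ inherits success and all the restrictions from $M$. This is *simulation on equivalent text* [KS20].

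Second, for finite $D$, the statement that $M$ is defined on all sequences over $D$ is c.e. Once it is confirmed, we know the finite automaton describing $M$ on these sequences.

## 3. Relations for Every Number of States

Our first simulation enumerates a hypothesis only as far as it cannot cause a mind change. Such trimming is used in [JKMS16] and [KS20, Theorem 4.3]. Here it must not depend on the state, since the learner cannot tell whether it is repeating an output.

**Theorem 3.1.** *For all $c$, $[\mathbf{SNU}]_c=[\mathbf{Conv}]_c$.*

*Proof.* Let $M$ be strongly non-U-shaped, so that it never abandons a correct index. The finitely many indices it abandons on $\#^\infty$ describe no target. Replacing them by $?$ everywhere, we may assume that $M$ makes no mind change on $\#^\infty$.

Accept $W_e^u$ if $M$ is defined on all sequences over this set and abandons $e$ on none of them. By s-m-n, choose a one-one computable $f$ such that $W_{f(e)}$ is the union of the accepted sets. Replace every output $e$ by $f(e)$.

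If $W_e$ is a target, all its approximations are accepted. So learning is preserved. If $\mathrm{content}(T[t])\subseteq W_{f(e)}$, then this content is empty or lies in an accepted set. In both cases $e$ is not abandoned on $T[t]$. Hence the new learner is conservative. ∎

For weak monotonicity we first bound the number of outputs. Recording visited states goes back to [CCJS07], and we insert return paths as in [KS20, Lemma 4.1].

**Lemma 3.2.** *Every $c$-state learner $M$ is simulated on equivalent text by a learner $N$ with at most $c\,3^c$ states and the following property. The states of $N$ have integer levels that never decrease and that increase with every output.*

*Proof.* The states are triples $(q,S,R)$ with $R\subseteq S\subseteq\{0,\dots,c-1\}$ and $q\in S$. The initial state is $(0,\{0\},\{0\})$. On datum $a$, let $r=s(q,a)$.

1. If $r\notin S$, then $N$ emits $h(q,a)$ and enters $(r,S\cup\{r\},R')$. Here $R'=\{r\}$ if $a$ is loud in $q$, and $R'=R\cup\{r\}$ otherwise.
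2. If $r\in R$ and $a$ is loud in $q$, then $N$ outputs $h(q,a)$ and enters $(q,S,\varnothing)$.
3. Otherwise $N$ is silent and keeps its state.

We maintain a simulated input, with the same content as the real one, that leaves $M$ in state $q$ with the hypothesis of $N$. For each $p\in S$ we also maintain a sequence $\pi_p$ of data already read that leads $M$ from $p$ to $q$. It is silent if $p\in R$, and otherwise its last output is the current hypothesis.

In case 1, append $a$ to the simulated input and to each old $\pi_p$, and let $\pi_r$ be empty. In case 2, append $a\pi_r$ to the simulated input and to each $\pi_p$. In case 3, append $a\pi_r$ to the simulated input only. Each step preserves the invariant.

The level of $(q,S,R)$ is $2|S|$ if $R\ne\varnothing$, and $2|S|+1$ otherwise. ∎

**Theorem 3.3.** *For all $c$, $[\mathbf{NU}]_c\subseteq[\mathbf{WMon}]_{c3^c}$.*

*Proof.* Apply Lemma 3.2 to obtain a non-U-shaped learner $N$. Tag each output $e$ with the state $p$ entered when it is made.

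We define uniformly c.e. sets $V_{e,p}$ by downward recursion on the level of $p$. The set $V_{e,p}$ is the union of those $D=W_e^t$ for which

- $N$ is defined on all sequences over $D$, and
- $D\subseteq V_{e',p'}$ whenever $(e',p')$ is output after $(e,p)$ on a sequence over $D$.

Replace each output $(e,p)$ by an index for $V_{e,p}$.

Suppose $W_e=L$ is a target. By non-U-shapedness, each $e'$ in the second condition also describes $L$. Downward induction therefore gives $V_{e,p}=L$. As there are only finitely many outputs on a text, learning is preserved.

Now let $(e',p')$ follow $(e,p)$ on a sequence $\sigma$ over $V_{e,p}$, and let $b\in V_{e,p}$. One of the accepted sets $D$ contains both $b$ and the content of $\sigma$. Hence $b\in V_{e',p'}$, which proves weak monotonicity. ∎

## 4. Relations for Two States

In this section $M$ has two states. The words *loud* and *loop* refer to state $0$ unless another state is named. An *exit* is a datum leading from $0$ to $1$.

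**Lemma 4.1.** *Without losing any target or restriction, we may assume the following. State $1$ is never left. Every exit $y$ that is loud in state $1$ has $h(0,y)=h(1,y)$. If $\#$ is an exit, there are no loops. For each target $L$ we then have:*

1. *If $L^\#$ has no exit, all outputs over $L$ are the same correct index.*
2. *If $L^\#$ has an exit, then so does every text for $L$. Moreover, $M$ is defined on $L^\#$ in state $1$, and all its outputs there are the same correct index.*
3. *If $L^\#$ has an exit and the last output on some text for $L$ comes from a loop, then all outputs over $L$ are correct, and some datum in $L^\#$ is loud in state $1$.*

*Proof.* Redirect all transitions $1\to0$ to state $1$. This affects only targets over which both states are mutually reachable. Such a target has a text using every transition infinitely often, so only one index is output over it.

The redirected learner still makes an output on every text for such a target. To see this, insert the first exit of the text again after each redirected transition. On the resulting text $M$ uses the same pairs of states and data.

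Next, if $\#$ is an exit, treat each datum $a$ in state $0$ as $\#a$. Finally, treat each exit $y$ in state $0$ as $yy$. Both changes are simulations on equivalent text.

Statements 1 and 2 follow from the normal form and from texts that repeat every datum infinitely often. For statement 3, write the given text as $\sigma g\tau$, where $g$ is its first exit. Then $g$ is silent in both states and $\tau$ is silent in state $1$. For every loud $a\in L^\#$, the last output on $\sigma ag\tau$ is $h(0,a)$, which is therefore correct. On a text starting with $g$, some output must occur in state $1$. ∎

The next lemma trims the hypotheses of $M$ compatibly with one another. The difficulty is that infinitely many different loop outputs may be correct for the same target. We synchronize them by means of the unique output in state $1$.

**Lemma 4.2.** *There are uniformly c.e. sets $V_e$, for indices $e$, and $H_a$, for loud data $a$, such that $a\in H_a^\#$ and the following hold.*

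- *(a) If $b\in V_e^\#$ is a loud loop, then $V_e\subseteq V_{h(0,b)}$. If $b\in V_e$ is a loud exit, then $V_e\subseteq H_b$.*
- *(b) If $x$ is a loud loop and $b\in H_x$ is loud, then $H_x\subseteq H_b$.*
- *(c) Let $L$ be a target, and let $G$ be any $V_e$, or $H_a$ with $a\in L^\#$. If $G^\#\cap L^\#$ contains an exit and a datum loud in state $1$, then $G\subseteq L$.*
- *(d) Let $L$ be a target. If $y\in L^\#$ is an exit with a correct output, then $H_y=L$. In cases 1 and 3 of Lemma 4.1, $V_{h(0,x)}=H_x=L$ for every loud loop $x\in L^\#$.*

*Proof.* Call a finite set $D$ *checked* if $M$ is defined on $\{0,1\}\times D^\#$ and $D\subseteq W_{h(1,b)}$ for every $b\in D^\#$ loud in state $1$. This property is c.e. For a loud exit $y$, let $H_y$ be the union of $\{y\}\cap\mathbb N$ and all checked sets $D=W_{h(0,y)}^t$ with $y\in D^\#$.

Given $e$, search $W_e^\#$ for an exit and for a datum $b$ loud in state $1$. If both are found, put $\ell(e)=h(1,b)$. While the search runs, enumerate into $A_e$ those $x\in W_e$ for which both $x$ and $\#$ are loops emitting $e$ or $?$. If $\ell(e)$ is defined, then $A_e$ is finite and we can compute the complete list of its elements.

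Given $k$ and $t$, wait until $M$ is defined in state $0$ on $(W_k^t)^\#$. Let $E_{k,t}$ be the set of outputs of the loops in this set. Wait further until $\ell(e)=k$ for all $e\in E_{k,t}$, and put
$$D_{k,t}=W_k^t\cup\bigcup_{e\in E_{k,t}}A_e.$$
The outputs of the loops in $D_{k,t}^\#$ are still exactly $E_{k,t}$. Accept $(k,t)$ if $D_{k,t}$ is checked and is contained in $H_y$ for each loud exit $y\in D_{k,t}$. For fixed $k$ the accepted sets form a chain. Let $U_k$ be its union.

Put $V_e=U_k$ if $e\in E_{k,t}$ for some accepted $(k,t)$, and $V_e=A_e$ otherwise. This is well defined and uniformly c.e., since in the first case $k=\ell(e)$ and $A_e\subseteq U_k$. For a loud loop $x$, put $H_x=V_{h(0,x)}$ if $x\in V_{h(0,x)}^\#$, and $H_x=\{x\}$ otherwise.

(a) If $V_e=A_e\ne\varnothing$, then $V_e^\#$ has no exits and all its loud loops output $e$. If $V_e=U_k$, each loud loop $b\in U_k^\#$ has $V_{h(0,b)}=U_k$. The claim about exits follows from the acceptance condition.

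(b) Either $H_x=\{x\}$ and $b=x$, or (a) applies.

(c) The claim is trivial if $G$ is empty or $G=\{a\}$. A nonempty $A_e$ is excluded by the exit. In all other cases $G$ is the union of a chain of checked sets, and Lemma 4.1(2) applies.

(d) If $L^\#$ has an exit, all finite subsets of $L$ are checked. This gives the first claim. In case 1, the search for $\ell(e)$, with $e$ the unique output, never ends, and $V_e=A_e=L$. In case 3, let $k$ be the unique output in state $1$. Every loop output $e$ over $L$ has $W_e=L$ and $\ell(e)=k$, and every loud exit $y\in L$ has $H_y=L$. So every $(k,t)$ is accepted, and $V_e=U_k=L$. ∎

**Theorem 4.3.**

1. $[\mathbf T]_2=[\mathbf{WMon}]_2$.
2. $[\mathbf T]_2\subseteq[\mathbf{Dec}\,\mathbf{Caut}]_3$.
3. $[\mathbf{Dec}]_2\subseteq[\mathbf{Caut}]_2$.

*Proof.* All three learners follow the transitions of $M$. They conjecture $H_y$ when leaving state $0$ by a loud exit $y$, and they keep the outputs of state $1$. They differ only on loud loops. In each case Lemmas 4.1 and 4.2(d) show that every target $L$ is learned.

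(1) Replace a loop output $e$ by an index for $V_e$ depending only on $e$. Suppose a conjectured set contains all data up to a later output. Then it is contained in the later conjecture, by (a) if that output is made in state $0$, and by (c) if it is made in state $1$.

(2) On the first loud loop $x$, conjecture $H_x$. Use the third state to ignore all further loops before the exit. The conjectured sets form a subsequence of $H_x,H_y,L$, where $L$ is conjectured in state $1$.

By (b), $H_y\subseteq H_x$ implies equality. By (c), if $L$ is conjectured in state $1$ and is contained in an earlier conjecture, it equals that conjecture. So the learner is cautious. If all three sets occur and $H_x=L$, then $L\subseteq H_y$ by (b), and hence $H_y=L$ by (c). So the learner is decisive.

(3) Let $x(e)$ be the first loud loop found in $W_e^\#$, where we take $x(e)=\#$ whenever $\#$ is a loud loop. Replace a loop output $e$ by an index that searches for $x(e)$ and then enumerates $H_{x(e)}$.

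Let loops $x,x'\in L^\#$ output $e,e'$. Decisiveness of $M$ on $xx'x$ gives $W_e=W_{e'}$. So $x(e)$ and $x(e')$ are both undefined, both $\#$, or both numbers. In the first two cases the new conjectures are equal. In the third, (b) shows that $H_{x(e')}\subseteq H_{x(e)}$ implies equality.

Likewise, $H_y\subseteq H_{x(e)}$ implies equality for a later exit $y$. If $L$ is later conjectured in state $1$ and $L\subseteq H_{x(e)}$, then $H_{x(e)}$ contains an exit. It is therefore one of the sets $V_k$, and (c) gives equality. The pair $H_y,L$ is treated as in (2). ∎

**Theorem 4.4.** $[\mathbf{SNU}]_2\subseteq[\mathbf{SDec}]_6$.

*Proof.* We arrange that all outputs on a text describe different sets. Let $M$ be strongly non-U-shaped and in the form of Lemma 4.1. The *rank* of a datum is

- $0$ if it is silent in state $0$;
- $1$ if it is a loud loop;
- $2$ if it is a loud exit that is silent in state $1$;
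- $3$ if it is an exit that is loud in state $1$.

Call $X$ *$r$-unsettled* if $X^\#$ contains an exit, a datum $a$ loud in state $1$, and a datum $b$ of rank $r$ with $h(0,b)\ne h(1,a)$. No target is $3$-unsettled.

For $a$ of rank $r\ge1$, let $P_a$ be the union of $\{a\}\cap\mathbb N$ and all $D=W_{h(0,a)}^t$ such that $a\in D^\#$, $M$ is defined on all sequences over $D$, no element of $D$ has rank above $r$, and $D$ is not $r$-unsettled.

The learner $N$ processes a $\#$ before each datum. It stores the largest rank $r$ read so far, initially $0$, and whether it has read an exit. On a datum $a$ of larger rank it conjectures $P_a$.

Otherwise, suppose an exit has been read and $a$ is a number with $h(1,a)=k\ne{?}$. Then $N$ searches for $a$ steps for some $b\in W_k^\#$ of rank $r$ with $h(0,b)\ne k$. If it finds one, it outputs $k$ and *stops*, that is, it stays silent forever. The state for rank $3$ can serve as the stopping state, so six states suffice.

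Fix a target $L$, and now let $r$ be the largest rank in $L^\#$.

*Claim. If $L$ is $r$-unsettled, infinitely many of its elements are loud in state $1$.*

Here $r\le2$, so all data in $L^\#$ that are loud in state $1$ are loops. Suppose there are finitely many, and let $a,b$ witness that $L$ is $r$-unsettled. Form a text that lists these loops, then $b$, then an exit, and then only data silent in state $1$. If $r=0$, there is no output on this text, which is impossible. Otherwise the last output is $h(0,b)$, so this index is correct. Inserting $a$ after the exit makes $M$ abandon it. This proves the claim.

If $N$ stops by the search, its last output is correct by Lemma 4.1(2). Suppose it does not. By the claim, $L$ is not $r$-unsettled. Let $a$ be the first datum of rank $r$ that $N$ processes. We check that $h(0,a)$ is a correct index.

- If $L^\#$ has no exit, this is Lemma 4.1(1).
- If $L^\#$ has an exit and an output in state $1$, then $h(0,a)$ equals that output.
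- Otherwise $r\ge1$, and $h(0,a)$ is the last output on a text starting with $a$ and an exit.

Thus $P_a=L$, and $N$ learns $L$.

Each conjecture $P_a$ omits the numbers of larger rank, so these conjectures are pairwise distinct. Suppose $N$ stops by the search after conjecturing some $P_a=L$. Then $a$ has the largest rank $r$, and $L$ is $r$-unsettled. By the claim $L$ is infinite, so $P_a$ is the union of a chain of sets that are not $r$-unsettled. This is a contradiction. ∎

## 5. Separations with Two States

The first separation uses a standard example for monotonicity (cf. [JKMS16, KP16]). We only observe that two states suffice for it.

**Theorem 5.1.** *$[\mathbf{SDec}\,\mathbf{Caut}]_2\not\subseteq[\mathbf{Mon}]_{\rm fin}$ and $[\mathbf{Mon}]_2\not\subseteq[\mathbf{SMon}]_{\rm fin}$.*

*Proof.* Let $L_k=\{0,2,\dots,2k\}\cup\{4k+1\}$ and $L_k'=L_k\cup\{2k+2,4k+3\}$. Odd numbers lead to state $1$, which is never left, and all other data are loops. In state $0$, even numbers output $2\mathbb N$ and $4k+1$ outputs $L_k$. In both states $4k+3$ outputs $L_k'$. Everything else is silent.

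This learner identifies $2\mathbb N$, all $L_k$ and all $L'_k$ strongly decisively and cautiously. It is monotonic on $2\mathbb N$ and on all $L_k$.

Any learner for $2\mathbb N$ and all $L_k$ conjectures $2\mathbb N$ on some sequence $0,2,\dots,2k$, and $L_k$ on an extension over $L_k$. This violates strong monotonicity. If $L'_k$ is a target as well, the loss of $2k+2$ violates monotonicity. ∎

All remaining separations are diagonalizations in the following format.

Given a $d$-state learner $N$, we effectively define a learner $M$ on fresh data and enumerate sets $W_e$ for fresh indices $e$, supplied by s-m-n. These sets are empty until stated otherwise. The pause is a silent loop in every state of $M$. The *targets* are the nonempty languages over these data that $M$ learns under the restriction on the left of the separation. We assume that $N$ learns all targets under the restriction on the right, and derive a contradiction.

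The construction may wait for an event. If the wait never ends, everything defined so far is final. It is therefore enough to name a target that would force the event.

We run the construction infinitely often for each $N$ and $d$, on pairwise disjoint, uniformly computable sets of data. Together these runs define a single learner $M$, and all their targets form the separating class.

Since $N$ has at most $d$ outputs on $\#$, there is a run for $N$ in which none of them describes a target. We argue about that run. Considering the text $\sigma\#^\infty$ gives:

> (★) If the content $D$ of a finite sequence $\sigma$ is a target, then $N(\sigma)$ is an index for $D$.

Finally, for each finite set $D$ of ordinary data and each state $q$, we reserve a datum $z$. In every state it outputs an index for $D^{[q]}:=D\cup\{z\}$ and leads to $q$. If $M$ is defined on all sequences over $D^{[q]}$ and the elements of $D$ are silent loops in $q$, then $M$ learns $D^{[q]}$.

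The next argument follows the idea of [CK13] and [KS20, Theorem 4.2]: it provokes a mind change and then makes that change unnecessary.

**Theorem 5.2.** $[\mathbf{SMon}]_2\not\subseteq[\mathbf{SNU}]_{\rm fin}$.

*Proof.* For $0\le j\le d$ and $i\in\mathbb N$, let $a_i^j$ be a loop in both states, with output $e_j$ in state $0$ and $e_j'$ in state $1$. Let $y$ always be silent and lead to state $1$. Write $\alpha_j^t=a_0^j\cdots a_t^j$, with content $A_j^t$.

At stage $t$, for every $j$, enumerate $A_j^t$ into $W_{e_j}$ and $A_j^t\cup\{y\}$ into $W_{e'_j}$. Wait until $N$ is defined on $\alpha_j^t$, which the target $A_j^t$ forces. From the state reached, simulate $N$ for $t$ steps on each $y\alpha_j^u$ with $u\le t$.

Suppose this reveals $N(\alpha_j^ty)\ne N(\alpha_j^ty\alpha_j^u)$. Then add $y$ to $W_{e_j}$ and stop. Both $e_j$ and $e'_j$ now describe the target $A_j^t\cup\{y\}$. By (★), $N$ abandons a correct index on it.

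If we never stop, $A_j=\bigcup_tA_j^t$ and $A_j\cup\{y\}$ are targets for all $j$. Since $N$ has at most $d$ outputs on $y$, for some $j$ none of them describes $A_j\cup\{y\}$. For large $t$, the hypothesis $N(\alpha_j^t)$ describes $A_j$. Hence $N(\alpha_j^ty)$ does not describe $A_j\cup\{y\}$.

Some state is reached after $\alpha_j^t$ for infinitely many $t$. From it, $N$ must converge on $ya_0^ja_1^j\cdots$ to a newly output index for $A_j\cup\{y\}$. A sufficiently late stage reveals this change, a contradiction. ∎

**Theorem 5.3.** *$[\mathbf{Caut}]_2\not\subseteq[\mathbf{Dec}]_2$ and $[\mathbf{Conv}\,\mathbf{Mon}]_2\not\subseteq[\mathbf{Caut}]_2$.*

*Proof.* We first force $N$ to imitate $M$. Take four data that are loops in both states and silent in state $1$. In state $0$, let $x_0,x_1$ output $e$, and let $x_0',x_1'$ output $e'$. For each such datum $x$, the target $\{x\}^{[1]}$ forces $N$ to be defined on $(0,x)$.

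Suppose $N$ is silent on $(0,x)$ or moves to state $1$. Make the output of $x$ an index for $\{x\}$. Add a datum $y$ that leads from $0$ to $1$ with an index for $\{x,y\}$ and is a silent loop in state $1$. Then $\{x\}$, $\{x,y\}$ and $\{x,y\}^{[1]}$ are targets.

By (★), $N$ is loud on $(0,x)$, so it moves to state $1$. There it outputs an index for $\{x,y\}$ on $y$. After a complete listing of $\{x,y\}^{[1]}$, at most one further $x$ puts $N$ into state $1$. Reading $y$ then contradicts (★).

So all four data are loud loops of $N$ in state $0$. If the outputs on $x_0,x_1$ differ, we put $W_e=\{x_0,x_1\}$, and $N$ diverges on this target. The same applies to $x_0',x_1'$. Let $f$ and $f'$ be the two common outputs.

For the first separation, put $W_e=\{x_0\}$ and $W_{e'}=\{x'_0\}$. Then $M$ learns $\{x_0,x_0'\}^{[1]}$ cautiously, while $N$ is not decisive on $x_0x_0'x_0$.

For the second, put $W_e=\{x_0\}$, so that $W_f=\{x_0\}$. If some $b$ appears in $W_{f'}$, put $W_{e'}=\{x'_i\}$ with $x_i'\ne b$, contradicting (★). Otherwise $W_{f'}=W_{e'}=\varnothing$. Then $M$ is conservative and monotonic on $\{x_1,x_0'\}^{[1]}$, because its wrong conjectures are disjoint from this language. But $N$ is not cautious on $x_1x_0'$. ∎

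## 6. Separations with Three or More States

With three states, we can decide what a datum does in the last state after $N$ has forgotten it. The following pumping lemma supplies forgotten data.

**Lemma 6.1.** *Let a $d$-state learner be defined, from state $p$, on a sequence $\rho$ of $(m+1)d$ distinct numbers. We can compute nonempty subsequences $\rho_0,\dots,\rho_m$ such that:*

- *from $p$, each gives the same final state and the same last output, if any, as $\rho$;*
- *the contents of $\rho_1,\dots,\rho_m$ arise from that of $\rho_0$ by adding pairwise disjoint nonempty sets of further elements.*

*Proof.* Split $\rho$ into $m+1$ blocks of length $d$. Each contains a nonempty segment that begins and ends in the same state. Choose $m$ of these segments, avoiding the position of the last output. Delete all of them to obtain $\rho_0$, and all but the $k$-th to obtain $\rho_k$. ∎

Parts 1 and 2 of the next theorem strengthen the separation $[\mathbf T]_3\not\subseteq[\mathbf{NU}]_{\rm fin}$ of [CK13].

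**Theorem 6.2.**

1. $[\mathbf{Caut}]_3\not\subseteq[\mathbf{NU}]_{\rm fin}$.
2. $[\mathbf{Mon}]_3\not\subseteq[\mathbf{NU}]_{\rm fin}$.
3. $[\mathbf{Conv}]_3\not\subseteq[\mathbf{Dec}]_{\rm fin}$.
4. $[\mathbf{SDec}\,\mathbf{Mon}]_3\not\subseteq[\mathbf{Caut}]_{\rm fin}$.

*Proof.* We produce nine families of data on which $N$ behaves alike. Seven of them determine where $N$ is silent and where it is loud. The other two yield the four separations.

We use four kinds of data. Each entry of the table gives the emitted value and the next state of $M$. Entries marked $*$ are left undefined at first.

| Datum | State 0 | State 1 | State 2 |
|---|---|---|---|
| $x$ of family $i$ | $e_i,\ 0$ | $?,\ 1$ | $*,\ 2$ |
| $w$ | $?,\ 1$ | $?,\ 1$ | $*,\ 2$ |
| $v_i$ | $?,\ 2$ | $e_i,\ 1$ | $?,\ 2$ |
| $u_i$ | $?,\ 2$ | $e_i,\ 2$ | $?,\ 2$ |

Let $n=9(2d)^4$, and start with $nd$ families. During the first three steps all $W_{e_i}$ are empty. On the targets used in these steps, $M$ outputs at most one index for $\varnothing$ and then the correct index, so it satisfies every restriction.

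*Step 1.* For each family take a sequence of $2d$ data of kind $x$. If $D$ is its content, the target $D^{[1]}$ forces $N$ to be defined on it. Lemma 6.1 gives sequences $\sigma_i,\sigma_i^+$, with contents $X_i\subsetneq X_i^+$, after which $N$ has the same state and hypothesis.

In state $2$, make $X_i$ silent and let $X_i^+\setminus X_i$ output $e_i$. Keep $n$ families for which $\sigma_i$ leads $N$ to the same state $p$.

*Step 2.* Take $d+1$ disjoint blocks, each consisting of $(n+1)d$ data of kind $w$. For a block with content $D$, the target $(X_i\cup D)^{[1]}$ forces $N$ to be defined on it from $p$. Two blocks lead from $p$ to the same state $p'$. Keep one in reserve, and call its content $Y^*$.

Apply Lemma 6.1 to the other block. This gives a sequence $\tau$ with content $Y$ and, for each remaining family $i$, a sequence $\tau_i$ with content $Y_i\supsetneq Y$. In state $2$, make $Y$ silent and let $Y_i\setminus Y$ output $e_i$.

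*Step 3.* The target $(X_i\cup Y\cup\{v_i,u_i\})^{[2]}$ forces $N$ to be defined on $v_iu_i$, both from $p$ and from $p'$. For each of these four transitions, record the state entered and whether $N$ is silent. Nine families have the same record. Number them $1,\dots,9$.

*Step 4.* Enumerate $W_{e_i}=B_i$ for $i\le7$, where
$$\begin{aligned}
B_i&=X_i^+\cup\{v_1,u_1\}&&(i=1,2),\\
B_i&=X_i^+\cup Y\cup\{v_i,u_i\}&&(i=3,4),\\
B_i&=X_1\cup Y_i\cup\{v_i\}&&(i=5,6),\\
B_7&=X_1\cup Y_7\cup\{v_5,u_7\}.
\end{aligned}$$

To see that $M$ learns $B_i$, consider how it leaves state $0$.

- If it moves to state $2$, then $e_i$ is output by an element of $X_i^+\setminus X_i$ for $i\le4$, and by a still unread element of $Y_i\setminus Y$ for $i\ge5$.
- If it moves to state $1$, then $e_i$ is output by the still unread $u_i$ for $i=3,4,7$, and by the still unread $v_i$ for $i=5,6$.

No other index follows $e_i$. For $i\le4$, no other index occurs at all. For $i=5,6$ the successive hypotheses form a subsequence of $e_1,e_i$, and for $i=7$ of $e_1,e_5,e_7$. The sets involved are pairwise incomparable, and each mind change is caused by a datum outside the abandoned set. Also $B_1\cap B_7=X_1\subseteq B_5$. So all $B_i$ are targets in all four parts.

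We draw two conclusions about $N$.

**(I)** *From $p$, $N$ is silent on $v_ju_i\tau$ for all $i,j\le9$.*

By (★), $N(\sigma_1^+v_1u_1)\ne N(\sigma_2^+v_1u_1)$. So $v_1u_1$ is silent from $p$. By Step 3, every $v_ju_i$ is silent from $p$, and all of them lead to the same state. From that state $\tau$ is silent, because $N(\sigma_3^+v_3u_3\tau)\ne N(\sigma_4^+v_4u_4\tau)$.

**(II)** *From $p'$, $N$ outputs some $g_j$ on $v_j$, and then some $g_i'$ on $u_i$, where $g'_i$ does not depend on $j$. Moreover, $W_{g_5}=B_5$.*

We have $N(\sigma_1\tau_5)=N(\sigma_1\tau_6)$, whereas $N(\sigma_1\tau_5v_5)\ne N(\sigma_1\tau_6v_6)$ by (★). So one $v_j$, and hence every $v_j$, is loud in $p'$, and $g_5$ describes $B_5$. Thus $N(\sigma_1\tau_7v_5)$ does not describe $B_7$, and $u_7$ must be loud next. Step 3 extends this to all $i,j$.

We now continue separately for each part.

*Part 1.* Put $W_{e_8}=K=X_8^+\cup Y\cup\{v_5,u_8\}$. The case distinction of Step 4 shows that $M$ learns $K$. It conjectures only the incomparable sets $K$ and $B_5$, so it is cautious.

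By (★) and (I), $N(\sigma_8^+)=N(\sigma_8^+v_5u_8\tau)$ describes $K$. But $N(\sigma_8^+\tau v_5)=g_5$ does not. Hence $N$ is U-shaped on $K$.

*Part 2.* Wait until an element of $X_1$ appears in $W_{g_5}$, which (II) guarantees. Then define $W_{e_8}=K$ as in Part 1, and also enumerate $K$ into $W_{e_5}$. All conjectures of $M$ on $K$ now contain $K$, so $M$ is monotonic on it.

Statement (I) remains valid, as it uses only $B_1,\dots,B_4$. Also $W_{g_5}\ne K$, because $K\cap X_1=\varnothing$. So the same U-shape occurs.

*Part 3.* Put $W_{e_8}=K=X_8^+\cup Y\cup\{v_8,u_8\}$. Like $B_3$, this is a target. By (★) and (I), $N(\sigma_8)=N(\sigma_8^+)$ describes $K$. So does $g'_8=N(\sigma_8^+\tau v_8u_8)$.

The language $Z=(X_8\cup Y\cup\{v_5,u_8\})^{[2]}$ is a target, since each mind change of $M$ on it is caused by a datum outside the abandoned set. On $\sigma_8\tau v_5u_8$, the learner $N$ conjectures $K$, later $B_5$, and then $K$ again. So it is not decisive on $Z$.

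*Part 4.* Put $W_{e_8}=K=X_8^+\cup\{v_9\}$ and $W_{e_9}=J=X_8\cup\{v_9\}$. The set $K$ is a target on which $M$ outputs only $e_8$. By (★) and (I), $N(\sigma_8)$ describes $K$.

Suppose some $b\notin J$ appears in $W_{g_9}$. Let the elements of $Y^*$ output $e_9$ in state $2$. One of the disjoint sets $Y_9,Y^*$ avoids $b$, and we add this set to $W_{e_9}$. Then $W_{e_9}$ is a target, learned like $B_5$ with at most one mind change. After $\sigma_8$, the corresponding block and $v_9$, the learner $N$ outputs $g_9$. This contradicts (★).

Hence $W_{g_9}\subseteq J\subsetneq K$ and $W_{e_9}=J$. On $Z=(X_8\cup Y\cup\{v_9\})^{[2]}$, the conjectures of $M$ form a subsequence of $K,J,Z$, with one index for each. These sets are distinct and $K\cap Z=J$, so $Z$ is a target. But $N$ is not cautious on $\sigma_8\tau v_9$. ∎

It remains to show that the additional states in Theorem 3.3 cannot be avoided.

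**Theorem 6.3.** *For every $c\ge3$, $[\mathbf{Dec}]_c\not\subseteq[\mathbf{WMon}]_c$.*

*Proof.* We first force $N$ to copy the transitions of $M$ and merely rename its outputs. We then build a chain of hypotheses along which weak monotonicity pushes an element into a language that does not contain it.

For $1\le q<c$, let $m_q$ lead from $0$ to $q$ and output an index for $\{m_q\}$. Let $p_q$ be the state of $N$ after $m_q$, and let $p_0$ be its initial state.

For a fresh index $e$ and $q\in\{1,2\}$, introduce data $x_q(e)$ and $y_q(e)$. In states $0$ and $q$ both output $e$, with $x_q(e)$ leading to $q$ and $y_q(e)$ leading to $3-q$. All unspecified transitions are silent loops.

A *test sequence* $\sigma$ is some $m_q$, followed, if $q\in\{1,2\}$, by at most two data from $\{x_q(e),y_q(e)\}$. While $W_e=\varnothing$, the target $\{m_q\}$ or $\mathrm{content}(\sigma)^{[3-q]}$ forces $N$ to be defined on $\sigma$.

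*Claim. Suppose $W_e$ is still empty, and a test sequence $\sigma$ beginning with $m_q$ leads $M$ to $q'$ but leads $N$ to $p_r$ with $r\ne q'$. Then we can defeat $N$.*

Take an infinite computable set $B$ of fresh data that are loops in every state. They output $k_r$ in state $r$ and $k_{q'}$ in state $q'$, and are silent elsewhere. These indices are fresh, except that we take $k_q=e$ if $q\in\{r,q'\}$. Put
$$W_{k_r}=\{m_r\}\cup B,\qquad W_{k_{q'}}=\mathrm{content}(\sigma)\cup B,$$
omitting $m_r$ if $r=0$. These two sets differ.

Both are targets. On the first, $M$ makes at most one mind change. On every text for the second, it settles in $q'$. Its hypotheses there occur in the order $k_0$, the index for $\{m_q\}$, $e$, $k_{q'}$, where some may be absent and the last two may coincide. Distinct indices in this list describe distinct sets, so $M$ is decisive.

Started in $p_r$ on a listing of $B$, the learner $N$ must make outputs converging to an index for the first target. It does the same after $\sigma$, and so fails on the second target. This proves the claim.

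Applying the claim to the sequences $m_q$, we may assume that $p_0,\dots,p_{c-1}$ are distinct. They are then all the states of $N$. To *test* an index $e$ with $W_e=\varnothing$, we perform the following checks. If one fails, we defeat $N$ as indicated and end the construction.

1. On the four data of $e$, the learner $N$ moves between $p_1,p_2$ as $M$ moves between $1,2$. The test sequences cover all eight transitions, so the claim handles a failure.
2. For $q=1,2$, the learner $N$ is loud in $p_q$ on each $a\in\{x_q(e),y_q(e)\}$. Otherwise put $W_e=\{m_q,a\}$. This target and $\{m_q\}$ contradict (★).
3. All outputs of $N$ on the eight transitions are the same index $f(e)$. Otherwise let $W_e$ consist of $m_1$ and the four data. This is a target, and $N$ diverges on a text using all eight transitions infinitely often.

From now on we may assume that all tests succeed. Take fresh indices $e_0,e_1,\dots$, and write
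$$a_i=x_1(e_i),\qquad b_i=y_1(e_i),\qquad V_i=W_{f(e_i)}.$$
Test $e_0$. At stage $i=0,1,\dots$ do the following.

- Test $e_{i+1}$.
- Enumerate $K_i=\{m_1,a_{i+1},b_i\}$ into $W_{e_i}$, and wait until $K_i\subseteq V_i$. The wait ends, since otherwise $K_i$ is a target and $N(m_1a_{i+1}b_i)=f(e_i)$ contradicts (★).
- Enumerate $m_1,a_0,\dots,a_{i+1},b_0,\dots,b_i$ into each of $W_{e_0},\dots,W_{e_i}$.
- If $a_j\in W_{f(e_j)}^i$ for some $j\le i$, leave the loop.

Suppose the loop is never left. Then all $e_i$ describe $L=\{m_1\}\cup\{a_i,b_i: i\in\mathbb N\}$, which is a target. On the text $m_1a_0b_0a_1b_1\cdots$, every output of $N$ after the first datum is some $f(e_j)$. So $V_j=L$ for some $j$. Then $a_j\in V_j$ is eventually detected, a contradiction.

Thus we leave the loop at some stage $i$, with $a_j\in V_j$ and $j\le i$. Let $n=i+1$, and note that $W_{e_n}$ is still empty. Test $e_{n+1}$ and put
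$$W_{e_{n+1}}=\{m_1,b_{n+1}\},\qquad W_{e_n}=\{m_2,b_{n+1},x_2(e_n)\}.$$
Wait until $b_{n+1}\in V_n$. The wait ends, since otherwise $W_{e_n}$ is a target and $N(m_2\,b_{n+1}\,x_2(e_n))=f(e_n)$ contradicts (★). Finally, extend each of $W_{e_0},\dots,W_{e_n}$ to their union $U$.

The set $\{m_1,b_{n+1}\}$ is a target, so it equals $V_{n+1}$ by (★). The set
$$Z=\{m_1,a_0,\dots,a_n,b_{n+1}\}^{[2]}$$
is a target too. Indeed, the sets conjectured by $M$ on it form a subsequence of the distinct sets $\{m_1\},\ U,\ \{m_1,b_{n+1}\},\ Z$.

Now use the weak monotonicity of $N$ on $Z$. If $l<n$ and $a_l\in V_l$, then $m_1a_la_{l+1}$ is a sequence over $V_l$. Hence $V_l\subseteq V_{l+1}$, and in particular $m_1,a_{l+1}\in V_{l+1}$. Starting from $l=j$, we obtain $m_1,a_n\in V_n$. The sequence $m_1a_nb_{n+1}$ then gives
$$a_n\in V_n\subseteq V_{n+1}=\{m_1,b_{n+1}\},$$
a contradiction. ∎

We can now assemble the maps.

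*Proof of Theorem 1.1.* A one-state learner has only one output over each target, as a text repeating every datum infinitely often shows. It therefore satisfies every restriction.

For $c\ge2$, the asserted inclusions follow from Theorems 3.1, 3.3, 4.3 and 4.4. We exclude all others according to $\delta'$, using $[\delta]_c\subseteq[\delta]_{c+1}$.

For $c\ge2$, Theorem 5.2 shows that an inclusion into $[\mathbf{SNU}]_{\rm fin}$, $[\mathbf{Conv}]_{\rm fin}$ or $[\mathbf{SDec}]_{\rm fin}$ requires $\delta$ to be one of these three restrictions. By Theorem 5.1, an inclusion into $[\mathbf{Mon}]_{\rm fin}$ requires $\delta\in\{\mathbf{Mon},\mathbf{SMon}\}$, and one into $[\mathbf{SMon}]_{\rm fin}$ requires $\delta=\mathbf{SMon}$. This proves (2) for $c=2$. Theorem 5.3 and $[\mathbf{SDec}]_2\subseteq[\mathbf{Dec}]_2\subseteq[\mathbf{Caut}]_2$ then give (1) for $c=2$.

For $c\ge3$, Theorem 6.2 settles the remaining choices of $\delta'$ in (2).

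- For $\delta'\in\{\mathbf{NU},\mathbf{WMon},\mathbf{Dec}\}$, parts 1 and 2 exclude $\delta\in\{\mathbf{Caut},\mathbf{Mon},\mathbf T\}$.
- For $\delta'=\mathbf{Dec}$, part 3 also excludes $\delta\in\{\mathbf{Conv},\mathbf{SNU},\mathbf{WMon},\mathbf{NU}\}$.
- For $\delta'=\mathbf{Caut}$, part 4 excludes everything except $\mathbf{SMon}$ and $\mathbf{Caut}$.

The only pairs that need the paid arrow are $(\mathbf{Dec},\mathbf{WMon})$ and $(\mathbf{NU},\mathbf{WMon})$. Theorem 6.3 excludes both with $c$ states, which proves (1). ∎

## 7. Related Open Problems

Theorem 1.1 tells us exactly when additional states are needed and when they suffice. It does not always give their least number. To make two-state learners decisive or cautious, the least number of states is three. To make conservative two-state learners strongly decisive, our bounds are three and six.

For $c\ge3$, the least $d$ with $[\mathbf{NU}]_c\subseteq[\mathbf{WMon}]_d$ lies between $c+1$ and $c\,3^c$. We do not know whether it is polynomial in $c$.

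It would also be interesting to have the corresponding maps for conjunctions of restrictions and for learning from informants.

## References

[CCJS07] L. Carlucci, J. Case, S. Jain and F. Stephan. Results on memory-limited U-shaped learning. *Information and Computation* 205:1551–1573, 2007.

[CK13] J. Case and T. Kötzing. Memory-limited non-U-shaped learning with solved open problems. *Theoretical Computer Science* 473:100–123, 2013.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

[JKMS16] S. Jain, T. Kötzing, J. Ma and F. Stephan. On the role of update constraints and text-types in iterative learning. *Information and Computation* 247:152–168, 2016.

[KMSV26] J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

[KP16] T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science* 650:4–24, 2016.

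[KS20] T. Kötzing and K. Seidel. Learning languages in the limit from positive information with finitely many memory changes. arXiv:2010.04782, 2020.

[KS95] E. Kinber and F. Stephan. Language learning from texts: mind changes, limited memory and monotonicity. In *Proceedings of COLT*, pages 182–189, 1995.
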